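\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Sz}{\mathcal S_0}
\newcommand{\Cz}{\mathcal C_0}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tR}{\widetilde R}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries TRACE in High Dimensions: Convergence of the Variational Algorithm and Optimal Recovery of Source Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse linear regression in which the target data are supplemented by fitted coefficients from several source studies. The TRACE method of Chen et al.\ (2026) selects variables, decides which of them should borrow from the sources, and estimates source weights. Its algorithm has been analysed only in fixed dimension. In growing dimension, consistency is known only for the global optimum of an intractable objective, and requires $s^2\log p=o(n)$ and a source--target gap bounded away from zero. We show that the original algorithm can fail under those conditions. We then keep its update equations and change its initialization and prior scales. The resulting iterates recover the support and the transferable set in $O(\log n)$ steps when $s\log(n\vee p)=o(n)$ and the signals and gaps exceed a constant multiple of $\{\log(n\vee p)/n\}^{1/2}$. They estimate the weights at the minimax rate, converge geometrically, and lie within any prescribed inverse power of $n\vee p$ of both the exact posterior and the global variational optimum. The predictors may be strongly correlated. The statistical guarantees also hold for the global optimum, under conditions on the data that are weaker than the original ones.
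\end{abstract}

\section{Introduction}

Coefficients fitted in earlier studies are often the only external information available for the analysis of a new population. They are helpful only on those variables for which the populations agree. A procedure that uses them must therefore decide which predictors matter in the target, how the sources should be weighted, and where the weighted estimate can be trusted.

Penalized methods for transfer in sparse regression were developed by \citet{li2022} and \citet{tian2023}, and Bayesian methods by \citet{zhang2024} and \citet{lai2024}. \citet{chen2026} introduced TRACE, which makes all three decisions from source coefficients alone. It is fitted by an approximate collapsed variational algorithm that builds on \citet{you2023}.

The theory of \citet{chen2026} has two separate parts. Their Theorem~1 concerns the algorithm, for a fixed dimension and a fixed number of cycles. Their Theorems~2--4 allow the dimension to grow, but concern a global maximizer of the exact evidence lower bound (ELBO), which the algorithm is not known to approach. They leave the convergence and the approximation error of the algorithm in growing dimension as open problems.

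This article answers both questions for the original update equations, run with a new initialization and new prior scales. It also weakens the conditions required of the global maximizer. Table~\ref{tab} compares the results. There $s$ is the number of active variables, $s_c$ is the number of transferable ones, and $N=n\vee p$. Lower bounds show that the rate for the weights is optimal, and that the gap condition has the optimal order when $\log s\asymp\log N$. Two further results show that some change to the original specification is unavoidable. With the original prior, the posterior cannot concentrate on the truth unless $s_c^2\log p=o(n)$. With the original prior and initialization, the algorithm can return the empty model at every iteration, even though all the assumptions of Theorems~2--4 of \citet{chen2026} hold.

\begin{table}[htbp]
\centering\small
\caption{Guarantees for TRACE. The last column takes $\vartheta\asymp1$ in Assumption~C.}
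\label{tab}
\begin{tabular}{llll}
\toprule
& \multicolumn{2}{c}{\citet{chen2026}} & This article\\
& Theorem 1 & Theorems 2--4 & Theorems \ref{thm:global} and \ref{thm:alg}\\
\midrule
Object & a fixed iterate & global optimum & all iterates, global optimum\\
Dimension & fixed & $s^2\log p=o(n)$ & $s\log N=o(n)$\\
Source--target gap & constant & constant & $\sqrt{\log N/n}$\\
Independent source errors & allowed & if $s_c\lesssim\log p$ & allowed\\
Weights, unbiased sources & $n^{-1/2}$ & $\sqrt{\log p/(ns_c)}$ & $1/\sqrt{ns_c}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} describes the model and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their limitations. All proofs are in the Supplementary Material that follows.

\section{Related Methods and Problems}
\label{sec:related}

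\subsection{Source weighting and partial transfer}

Variable-specific transfer is studied by \citet{zhang2024} and \citet{he2024}, who use source data or sufficient statistics. \citet{lai2024} centre a horseshoe prior at a weighted source estimate. \citet{lin2024} obtain minimax estimation rates when the target is a linear combination of the sources plus a sparse remainder. Our concern is exact recovery of the set on which a combination matches the target, together with estimation of the combination. We identify the weights through a plurality condition. This idea is used for invalid instruments by \citet{guo2018}, and our initial weights follow the consensus principle of \citet{fischler1981}.

\subsection{Guarantees for variational algorithms}

High-dimensional variational theory usually concerns global optima \citep{ray2022,yang2026}. \citet{huang2026} cover computed solutions, provided their ELBO is close to the maximum. Iterates are analysed in fixed dimension by \citet{ormerod2017} and \citet{you2023}, and locally for $p\le n$ by \citet{pati2026}. \citet{huang2016} allow exponentially many predictors, under a condition that fails when the inactive columns span $\mathbb R^n$. These algorithmic results involve neither source weights nor transfer indicators.

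Our proofs use several known devices. We bound posterior ratios as in \citet{narisetty2014}, with polynomial prior odds as in \citet{ywj2016}. The inclusion update is written in terms of the leave-one-out quantities of \citet{tipping2003}. It then resembles a stagewise thresholding method \citep{donoho2012}, and we compare it with a gradient step, as in analyses of hard thresholding \citep{foucart2011,jain2014}. To handle correlated predictors we approximate an inverse matrix by a polynomial, an idea found in \citet{demko1984}.

\section{Methodology}
\label{sec:method}

\subsection{Model and priors}

The target data are $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. The columns of $B\in\mathbb R^{p\times K}$ are the fitted source coefficients, and the weights $\alpha$ lie in the simplex $\Delta_K$. We write $X_j$ for a column of $X$ and $B_j$ for a row of $B$; set subscripts select columns of $X$ and rows of $B$. The projector onto the span of $X_U$ is $P_U$. With $Z=\diag(z)$, the working model of \citet{chen2026} is
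\begin{gather*}
y\mid\beta,z,\sigma^2\sim\mathcal N(XZ\beta,\sigma^2I),\qquad
\beta_j\mid c_j,\sigma^2\sim\mathcal N(c_jB_j\alpha,\sigma^2/\tau_j),\\
\tau_j=c_jt_j+(1-c_j)\tau_0,\qquad t_j=\vartheta\|X_j\|^2,\\
z_j\sim\mathrm{Bernoulli}(\rho_z),\qquad c_j\sim\mathrm{Bernoulli}(\rho_c),\qquad
\sigma^2\sim\text{Inv-Gamma}(A_y,B_y).
\end{gather*}
Here $z_j$ indicates inclusion, $c_j$ indicates transfer, and $\tau_0,A_y,B_y$ are positive constants. By the \emph{original tuning} we mean their high-dimensional choice: $\vartheta=n_s/(n\log p)$, where $n_s\asymp n$ is the average source sample size, $\rho_z=\{p(p^{3/2}\vee\sqrt n)\}^{-1}$, and $\rho_c$ bounded away from $0$ and $1$.

\subsection{Collapsed variational approximation}

Let $x=(z,c)$ and $\nu=A_y+n/2$. After $\beta$ and $\sigma^2$ are integrated out, the posterior $\Pi_\alpha(x)$ is proportional to
\[
w(x,\alpha)=\Pr(x)\,|V(x)|^{-1/2}\{2B_y+R(x,\alpha)\}^{-\nu},
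\]
where $\Pr(x)$ is the prior probability, $V(x)=I+\sum_jz_jX_jX_j^\top/\tau_j$, and
\begin{equation}\label{eq:R}
R(x,\alpha)=\min_{b:\ b=Zb}\Big\{\|y-Xb\|^2+\sum_jz_j\tau_j(b_j-c_jB_j\alpha)^2\Big\}.
\end{equation}
Up to a constant, the exact ELBO is $\mathcal L(q,\alpha)=\E_q\log\{w(x,\alpha)/q(x)\}$. We write $(q^*,\alpha^*)$ for any maximizer over $\alpha\in\Delta_K$ and products $q$ of Bernoulli distributions.

\subsection{Estimation algorithm}

\paragraph{Update equations.}
We identify $q$ with its vector of means $x=(\omega,\gamma)\in[0,1]^{2p}$. Put $\bar\tau_j=\gamma_jt_j+(1-\gamma_j)\tau_0$, $M(x)=\diag(\bar\tau)+\E_q(ZX^\top XZ)$, and
\begin{equation}\label{eq:tR}
\tR(x,\alpha)=\min_{\mu\in\mathbb R^p}\Big[\E_q\|y-XZ\mu\|^2+\sum_j\{\gamma_jt_j(\mu_j-B_j\alpha)^2+(1-\gamma_j)\tau_0\mu_j^2\}\Big].
\end{equation}
The approximate log-odds are
\begin{align*}
\Lambda^z_j(x,\alpha)&=\logit\rho_z-\frac12\log\frac{|M|_{\omega_j=1}}{|M|_{\omega_j=0}}
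+\nu\log\frac{2B_y+\tR|_{\omega_j=\gamma_j=0}}{2B_y+\tR|_{\omega_j=1}},\\
\Lambda^c_j(x,\alpha)&=\logit\rho_c+\frac12\log\frac{t_j}{\tau_0}-\frac12\log\frac{|M|_{\gamma_j=1}}{|M|_{\gamma_j=0}}
+\nu\log\frac{2B_y+\tR|_{\gamma_j=0}}{2B_y+\tR|_{\gamma_j=1}}.
\end{align*}
One cycle updates all coordinates of each block in parallel:
\begin{equation}\label{eq:cycle}
\omega^+=\expit\Lambda^z(\omega,\gamma,\alpha),\quad
\gamma^+=\expit\Lambda^c(\omega^+,\gamma,\alpha),\quad
\alpha^+\in\arg\min_{\Delta_K}\tR(\omega^+,\gamma^+,\cdot).
\end{equation}
\citet{chen2026} delete from $\tR$ the coordinates with $\omega_j=0$, which amounts to setting $\gamma_j=0$ on them. Thus \eqref{eq:cycle} agrees with their equations (10)--(11) whenever $\omega$ has positive entries or $\gamma=0$. This covers every iterate considered below.

\paragraph{Initialization.}
When $\gamma=0$, $\Lambda^z$ does not depend on $\alpha$. The \emph{original algorithm} makes one inclusion update from $(\omega,\gamma)=(\mathbf1,0)$. It then computes $\tilde\beta(\omega)=M(\omega,0)^{-1}\diag(\omega)X^\top y$ and
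\begin{equation}\label{eq:huber}
\tilde\alpha\in\arg\min_{\alpha\in\Delta_K}\sum_j\omega_j\varrho_\psi\{\tilde\beta_j(\omega)-B_j\alpha\},
\end{equation}
where $\varrho_\psi$ is the Huber loss with threshold $\psi>0$. It updates $\gamma$ once and then repeats \eqref{eq:cycle}. We use the following start instead.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $\omega=0$. Repeat $\omega\leftarrow\expit\Lambda^z(\omega,0,\cdot)$ a total of $t_0$ times.
\item Let $\gamma(\alpha)=\expit\Lambda^c(\omega,0,\alpha)$. Choose $\tilde\alpha$ to maximize $\sum_{j:\omega_j>1/2}\gamma_j(\alpha)$ over the grid $\{\alpha\in\Delta_K:\lceil\sqrt n\rceil\alpha\in\mathbb Z^K\}$.
\item Set $x^{(0)}=(\omega,\gamma(\tilde\alpha))$ and take $\alpha^{(0)}\in\arg\min_{\Delta_K}\tR(x^{(0)},\cdot)$.
\item For $t\ge1$, obtain $(x^{(t)},\alpha^{(t)})$ from $(x^{(t-1)},\alpha^{(t-1)})$ by \eqref{eq:cycle}.
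\end{enumerate}

Every step takes polynomial time for fixed $K$. We write $q^{(t)}$ for the product distribution with means $x^{(t)}$, and report $\hat{\mathcal S}^{(t)}=\{j:\omega_j^{(t)}>1/2\}$ and $\hat{\mathcal C}^{(t)}=\{j\in\hat{\mathcal S}^{(t)}:\gamma_j^{(t)}>1/2\}$.

\section{Theoretical Properties}
\label{sec:theory}

Let $y=X\beta_0+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma_0^2I)$. The design is deterministic; a random design is treated by conditioning. Let $B_0$ and $\alpha_0\in\Delta_K$ be the population source coefficients and weights. Define
\begin{gather*}
\Sz=\{j:\beta_{0j}\ne0\},\qquad \Cz=\{j\in\Sz:B_{0j}\alpha_0=\beta_{0j}\},\qquad s=|\Sz|,\qquad s_c=|\Cz|,\\
N=n\vee p,\qquad \ell=\log N,\qquad r_n=\{\ell/(\vartheta n)\}^{1/2}.
\end{gather*}
The \emph{gap} is the minimum of $|\beta_{0j}-B_{0j}\alpha_0|$ over $\Sz\setminus\Cz$. The reference configuration $x^0=(z^0,c^0)$ has $z_j^0=1$ exactly on $\Sz$ and $c_j^0=0$ exactly on $\Sz\setminus\Cz$. A random vector $\zeta$ is \emph{$v$-sub-Gaussian} if $\E\exp(u^\top\zeta)\le\exp(v\|u\|^2/2)$ for all $u$. Unmarked norms are Euclidean or spectral.

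\paragraph{Assumption C.}
\begin{enumerate}
\item[(C1)] $K$ is fixed, $\ell^{-1}\lesssim\vartheta\lesssim1$, and $sr_n^2\to0$.
\item[(C2)] $\sigma_0^2\asymp1$, $\|\beta_0\|_\infty\lesssim1$, and $\min_{j\in\Sz}\beta_{0j}^2\ge C_\beta\ell/n$.
\item[(C3)] $\|X_j\|^2\asymp n$ uniformly in $j$, $\|X_{\Sz}\|^2\lesssim n$, and $\lambda_{\min}\{X_{\Sz}^\top(I-P_U)X_{\Sz}\}\gtrsim n$ uniformly over $U\subseteq\Sz^c$ with $|U|\le3s$.
\item[(C4)] $s_c\ge1$, $\max_j\|B_{0j}\|\le M_B$, and for a constant $\kappa_B>0$,
\begin{equation}\label{eq:curv}
\sum_{j\in\Cz}(B_{0j}h)^2\ge\kappa_B^2s_c\|h\|^2\qquad\text{for all }h\in\Delta_K-\alpha_0.
\end{equation}
There is a constant $\eta\in(0,1]$ such that, for every $\alpha\in\Delta_K$, the set
\[
\mathcal J(\alpha)=\{j\in\Sz:|\beta_{0j}-B_{0j}\alpha|\le C_\Delta r_n\}
\]
is contained in $\Cz$ or has at most $(1-\eta)s_c$ elements.
\item[(C5)] $(B-B_0)_{\Cz}\alpha_0=\xi+\xi'$, where $\xi$ is $O(1/n)$-sub-Gaussian. With probability tending to one, $\|\xi'\|$ and $\max_j\|B_j-B_{0j}\|$ are at most a fixed multiple of $r_n$.
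\item[(C6)] $-\logit\rho_z=\logit\rho_c=a\ell$.
\end{enumerate}

For $\vartheta\asymp1$, (C1) reads $s\log N=o(n)$ and $r_n\asymp(\log N/n)^{1/2}$. Condition (C4) says that no competing combination of the sources explains nearly as many active coefficients as $\alpha_0$ does. Most active coefficients may be non-transferable. Condition (C5) separates the source error into noise $\xi$ and bias $\xi'$, and places no further restriction on the total size of the noise. Condition (C6) makes exclusion and transfer the prior defaults. Each theorem starts by fixing an accuracy exponent $D>0$. The constant $a$ is then taken sufficiently large, and $C_\beta,C_\Delta$ sufficiently large given $a$. None of them depends on $n$.

For comparison, Assumption~B of \citet{chen2026} comprises the original tuning and the following conditions on the data. Condition (B1) requires $p\to\infty$ and $s^2\log p=o(n)$. Conditions (B2) and (B3) are (C2) and (C3), up to the values of the constants. Condition (B4) requires $s_c\ge1$, bounded rows of $B_0$, a gap bounded away from zero, and
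\begin{equation}\label{eq:B4}
\sum_{j\in H}(\beta_{0j}-B_{0j}\alpha)^2\ge\kappa_B^2s_c\|\alpha-\alpha_0\|^2\qquad(\alpha\in\Delta_K,\ H\subseteq\Sz,\ |H|=s_c).
\end{equation}
It also requires $\max_j\|B_j-B_{0j}\|$ and $\|(B-B_0)_{\Cz}\alpha_0\|$ to be $O_p\{(\log p/n)^{1/2}\}$. For independent source errors of variance $\asymp1/n$, the last requirement forces $s_c\lesssim\log p$. Their fixed-dimensional theorem uses the contamination bound
\begin{equation}\label{eq:contam}
(s-s_c)/s\le\bar\pi<\kappa_B^2/(\kappa_B^2+M_B^2),\qquad\bar\pi\text{ constant}.
\end{equation}

\begin{proposition}\label{prop:compare}
(i) Conditions (B1)--(B4) imply (C1)--(C5) for large $n$, with $\vartheta=\ell^{-1}\vee(\ell/n)^{1/4}$ and $\xi=0$.
(ii) Given the row bound and \eqref{eq:curv}, the condition on $\mathcal J(\alpha)$ holds whenever \eqref{eq:contam} holds and the gap is at least a sufficiently large constant multiple of $C_\Delta r_n$.
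\end{proposition}

\subsection{Consistency of the global optimum}

\begin{theorem}\label{thm:global}
Fix $D>0$ and let Assumption~C hold. With probability tending to one, every global maximizer satisfies
\[
q^*(x^0)\ge1-N^{-D},\qquad \Pi_{\alpha^*}(x^0)\ge1-N^{-D}.
\]
Moreover, uniformly over maximizers,
\begin{equation}\label{eq:rate}
\|\alpha^*-\alpha_0\|=O_p\Big(\frac{n^{-1/2}+\|\xi'\|}{\sqrt{s_c}}\Big).
\end{equation}
\end{theorem}

By Proposition~\ref{prop:compare}, Theorem~\ref{thm:global} gives all the conclusions of Theorems~2--4 of \citet{chen2026} under their conditions on the data, with our tuning. It also covers $s$ nearly as large as $n/\log N$ and vanishing gaps, and it removes the logarithm from the rate when the sources are unbiased. The proof is in Section~S2.

\subsection{Convergence of the algorithm}

Step~1 of Algorithm~1 needs a design condition that also involves the inactive columns.

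\paragraph{Assumption D.}
There are constants $\kappa\ge1$ and $c_1>0$ and a symmetric matrix $\Sigma\succeq\kappa^{-1}I$ with $\max_j\sum_i|\Sigma_{ji}|\le\kappa$, such that
\[
\|n^{-1}X_J^\top X_J-\Sigma_{JJ}\|\le\delta\qquad\text{whenever }|J|\le c_1n/\ell.
\]
The constant $\delta>0$ is sufficiently small, and is fixed before $a$.

\medskip
The constant $\kappa$ is arbitrary, so this is not a restricted isometry condition. If the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, the display holds with probability tending to one for any $\delta$ and a suitable $c_1$, by Theorem~4.6.1 of \citet{vershynin2018} and a union bound. This includes $\Sigma_{ji}=\rho^{|j-i|}$ for every fixed $|\rho|<1$.

\begin{theorem}\label{thm:alg}
Fix $D>0$, let Assumptions~C and~D hold, and run Algorithm~1 with $t_0>16\kappa^2\log n$. With probability tending to one, the following hold simultaneously for all $t\ge0$ and all global maximizers.
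\begin{enumerate}
\item[(i)] \emph{Recovery.} $q^{(t)}(x^0)\ge1-N^{-D}$, $\hat{\mathcal S}^{(t)}=\Sz$, and $\hat{\mathcal C}^{(t)}=\Cz$.
\item[(ii)] \emph{Approximation error.} The total variation distances from $q^{(t)}$ to $\Pi_{\alpha^{(t)}}$ and to $q^*$ are at most $N^{-D}$, and
\[
0\le\mathcal L(q^*,\alpha^*)-\mathcal L(q^{(t)},\alpha^{(t)})\le N^{-D}.
\]
\item[(iii)] \emph{Convergence.} If \eqref{eq:curv} holds for every $h$ with $\mathbf1^\top h=0$, then \eqref{eq:cycle} has a fixed point $(x^\infty,\alpha^\infty)$ with
\[
\|x^{(t)}-x^\infty\|_\infty+\|\alpha^{(t)}-\alpha^\infty\|\le N^{-D(t+1)},
\]
and $\|\alpha^{(t)}-\alpha^*\|\le N^{-D}$.
\end{enumerate}
In addition, $\sup_t\|\alpha^{(t)}-\alpha_0\|$ satisfies the bound \eqref{eq:rate}. Under \eqref{eq:contam}, all conclusions remain true if $\tilde\alpha$ in Step~2 is the Huber estimator \eqref{eq:huber} with $\psi\lesssim r_n$.
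\end{theorem}

The extra condition in (iii) is automatic when $\alpha_0$ has positive entries. The choice $t_0=\lceil\log^2n\rceil$ requires no knowledge of $\kappa$, and no step uses $s$, $s_c$ or $\sigma_0$. Assumption~D enters only through Step~1. The proof is in Section~S3.

\subsection{Lower bounds and the original specification}

\begin{proposition}\label{prop:lower}
Let $K=2$ and $\sigma_0=1$, and let (C1) and (C3) hold. There is a constant $C$ for which the following are true for large $n$.
\begin{enumerate}
\item[(i)] For any $1\le s_c\le s$, any $0\le\bar\xi\le r_n$ and any estimator $\hat\alpha$, there is a model satisfying (C2), (C4) and (C5), with $\xi=0$ and $\|\xi'\|\le\bar\xi$, in which
\[
\Prob\{\|\hat\alpha-\alpha_0\|\ge C^{-1}(n^{-1/2}+\bar\xi)/\sqrt{s_c}\}\ge1/4.
\]
\item[(ii)] For $s\ge8$ and any estimator of $\Cz$, there is a model with $B=B_0$, $s_c=s-1$ and gap $C^{-1}(\log s/n)^{1/2}$ in which it errs with probability at least $1/2$. This holds even if $\Sz$ and $\alpha_0$ are known.
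\end{enumerate}
\end{proposition}

Thus \eqref{eq:rate} is the minimax rate, and the gap condition has the optimal order when $\vartheta\asymp1$ and $\log s\asymp\log N$. The last two results concern the original specification.

\begin{proposition}\label{prop:tuning}
Let (C1)--(C5) hold, with $\rho_c$ bounded away from one and any $\rho_z$. With probability tending to one, for every $\alpha\in\Delta_K$,
\[
\Pi_\alpha(z=z^0,\ c_{\Sz}=c^0_{\Sz})\le\{1+C^{-1}s_c(\vartheta n)^{-1/2}\}^{-1}.
\]
\end{proposition}

Under the original tuning, posterior consistency in this setting therefore requires $s_c^2\log p=o(n)$.

\begin{proposition}\label{prop:fail}
Let $p=\lceil n^{\log n}\rceil$, let $X$ have independent standard normal entries, and let $\sigma_0=1$, $n_s=n$ and $\beta_0=(1/\ell,0,\ldots,0)^\top$. Let $K=2$, $\alpha_0=(1/2,1/2)^\top$ and $B=B_0$, with
\[
B_1=(1/\ell+1,\ 1/\ell-1),\qquad B_2=(2,6),\qquad B_j=0\quad(j\ge3).
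\]
With probability tending to one, (B1)--(B4), \eqref{eq:contam} and Assumption~D hold. Nevertheless, for any $\psi>0$, the original algorithm with the original tuning selects the empty model at every iteration. Its weights converge in probability to $(1,0)^\top$, uniformly over the iterations.
\end{proposition}

In this example the first inclusion update carries no information, so the initial weights are wrong. The resulting source centre then keeps the true variable out of the model. Theorem~\ref{thm:alg} applies to the same example. The four propositions are proved in Section~S4.

\section{Conclusion}
\label{sec:conc}

With a new start and new prior scales, the TRACE updates recover the support and the transferable set in high dimensions. They estimate the source weights at the minimax rate and approximate the exact posterior to any polynomial accuracy.

The results have limitations. They do not apply to the original tuning, and Propositions~\ref{prop:tuning} and~\ref{prop:fail} show that they cannot in general. The constants are large and have not been optimized, and we report no numerical study. Assumption~D is stronger than the design condition used for the global optimum. When $\log s=o(\log N)$, a logarithmic factor separates the upper and lower bounds on the gap. A growing number of sources is not treated.

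\section*{Supplementary Material}

Below, $C$ is a constant that may change from line to line. It does not depend on $a$, $C_\beta$, $C_\Delta$, $\delta$ or $c_1$. All inequalities are asserted for large $n$, on an event whose probability tends to one.

\subsection*{S1. Preliminary bounds}

Condition (C1) implies $s\ell=o(\vartheta n)$, $s=o(\vartheta^2n)$ and $r_n\gtrsim(\ell/n)^{1/2}$. We have $\|\varepsilon\|^2\asymp n$ and $\max_j\|B_j\|\le2M_B$. By (C5), inequality \eqref{eq:curv} holds for $B$ with $\kappa_B/2$ in place of $\kappa_B$.

A sum of two $v$-sub-Gaussian vectors is $4v$-sub-Gaussian, whether or not they are independent. If $\zeta$ is $v$-sub-Gaussian and $P$ is a projector of rank at most $k$, the standard net argument gives $\Prob\{\|P\zeta\|^2>Cv(k+u)\}\le e^{-u}$. Union bounds then give $\|\zeta\|_\infty^2\le Cv\ell$ for a vector of length at most $N$, and $\|P_U\zeta\|^2\le Cv|U|\ell$ simultaneously for all $U$ when $\zeta\in\mathbb R^n$.

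\begin{lemma}\label{lem:rss}
$\|(I-P_J)\varepsilon\|^2\ge N^{-24|J|/n}\|\varepsilon\|^2$ for all $J$ with $|J|\le n/2$.
\end{lemma}

\begin{proof}
If $X_J$ has rank $m\ge1$, then $W=\|(I-P_J)\varepsilon\|^2/\|\varepsilon\|^2$ is $\mathrm{Beta}((n-m)/2,m/2)$. Let $u=n/8\ge1$ and $f=\log\Gamma$. The function $f''$ is decreasing and $uf''(u)\le2$. Since $(n-m)/2-u\ge u$,
\[
\log\E W^{-u}=\int_{(n-m)/2}^{n/2}\{f'(v)-f'(v-u)\}\,dv\le m.
\]
Hence $\Prob(W^{-u}\ge N^{3|J|})\le(eN^{-3})^{|J|}$. There are at most $N^k$ sets of size $k$, and the union bound tends to zero.
\end{proof}

Let $R_0(\alpha)=R(x^0,\alpha)$, and let $\hat\alpha$ minimize it over $\Delta_K$. Put
\[
\hat R=R_0(\hat\alpha),\qquad \hat w=w(x^0,\hat\alpha),\qquad \mathcal A=\{\alpha\in\Delta_K:R_0(\alpha)\le\hat R+\vartheta\}.
\]
Let $\bar b$ be the least squares estimator on $\Sz$, let $G_0=X_{\Sz}^\top X_{\Sz}$, and let $T_0=\diag(\tau_j)_{j\in\Sz}$ at $c=c^0$. Let $\bar B$ be $B_{\Sz}$ with the rows outside $\Cz$ set to zero, and define $\bar B_0$ likewise. With $Q=(G_0^{-1}+T_0^{-1})^{-1}$, completing the square gives
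\begin{equation}\label{eq:R0}
R_0(\alpha)=\|(I-P_{\Sz})\varepsilon\|^2+(\bar b-\bar B\alpha)^\top Q(\bar b-\bar B\alpha).
\end{equation}
The minimizer $b(\alpha)$ in \eqref{eq:R} at $x^0$ satisfies
\begin{equation}\label{eq:g}
g(\alpha):=X_{\Sz}^\top\{y-X_{\Sz}b(\alpha)\}=T_0\{b(\alpha)-\bar B\alpha\}=Q(\bar b-\bar B\alpha).
\end{equation}
Write $\hat b=b(\hat\alpha)$, $\hat g=g(\hat\alpha)$ and $\hat r=y-X_{\Sz}\hat b$. Subvectors are padded with zeros when necessary.

\begin{lemma}\label{lem:oracle}
Under (C1)--(C5):
\begin{enumerate}
\item[(a)] $\sup_{\alpha\in\mathcal A}\sqrt{s_c}\|\alpha-\alpha_0\|\le C\|\xi'\|+O_p(n^{-1/2})$, and this supremum is at most $Cr_n$;
\item[(b)] $C^{-1}n\le\hat R\le\|\varepsilon\|^2+Cs\ell$;
\item[(c)] $\|\hat g\|_\infty^2\le C\vartheta n\ell$, $\|\hat b-\beta_0\|_\infty^2\le C\ell/n$, and $\|P_U\hat r\|^2\le C|U|\ell$ for all $U$.
\end{enumerate}
\end{lemma}

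\begin{proof}
By (C3), $C^{-1}T_0\preceq Q\preceq T_0\preceq C\vartheta nI$. Write $\bar b-\bar B\alpha_0=\zeta+u$, where $\zeta=\bar b-\beta_{0,\Sz}-\xi$ is $(C/n)$-sub-Gaussian and $u=\beta_{0,\Sz\setminus\Cz}-\xi'$. Since $Q=G_0(G_0+T_0)^{-1}T_0$ and $\|G_0(G_0+T_0)^{-1}\|\le C$,
\[
\|Qu\|\le C\sqrt s+C\vartheta n\|\xi'\|\le C\vartheta n(n^{-1/2}+\|\xi'\|).
\]
Also $\E\|\bar B_0^\top Q\zeta\|^2\le C\vartheta^2ns_c$, $\|\bar B-\bar B_0\|\le C\sqrt{s_c}\,r_n$ and $\|\zeta\|=O_p(\sqrt{s/n})$. As $r_n\sqrt s\to0$, we get $\|\bar B^\top Q\zeta\|=O_p(\vartheta\sqrt{ns_c})$. For $\alpha\in\mathcal A$ and $h=\alpha-\alpha_0$, the inequality $R_0(\alpha)\le R_0(\alpha_0)+\vartheta$ gives
\[
C^{-1}\vartheta ns_c\|h\|^2\le h^\top\bar B^\top Q\bar Bh\le2\|h\|\,\|\bar B^\top Q(\zeta+u)\|+\vartheta.
\]
Solving for $\sqrt{s_c}\|h\|$ proves (a), because $r_n\sqrt n\to\infty$.

The lower bound in (b) follows from \eqref{eq:R0} and Lemma~\ref{lem:rss}. The upper bound follows by taking $(b,\alpha)=(\beta_0,\alpha_0)$ in \eqref{eq:R}.

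By (a) and \eqref{eq:g}, $\|\hat g-Q\zeta\|\le C\vartheta nr_n=C\sqrt{\vartheta n\ell}$. Now $\hat b=\bar b-G_0^{-1}\hat g$ and $\hat r=(I-P_{\Sz})\varepsilon+X_{\Sz}G_0^{-1}\hat g$. Thus each of $\hat g$, $\hat b-\beta_0$ and $\hat r$ is a $v$-sub-Gaussian vector plus a vector of squared norm at most $Cv\ell$, with $v=C\vartheta n$, $C/n$ and $C$ respectively. This proves (c).
\end{proof}

\begin{lemma}\label{lem:smooth}
(a) At binary $x$, $\tR=R$, and $\Lambda^z_j,\Lambda^c_j$ are the exact conditional log-odds of $z_j,c_j$ under $\Pi_\alpha$.

(b) We have $|M(x)|=(\bar\tau_j+\varsigma_j)|M(x)_{-j,-j}|$ with $0\le\varsigma_j\le\omega_j\|X_j\|^2$. Here $\varsigma_j$ does not depend on $\gamma_j$, and $M(x)_{-j,-j}$ does not depend on $(\omega_j,\gamma_j)$.

(c) Under (C1)--(C5), there is $L=N^{C}$ such that $\Lambda^z_j$, $\Lambda^c_j$, $\tilde\beta$, $\tR$, $\nabla_\alpha\tR$ and $\nabla_\alpha^2\tR$ are $L$-Lipschitz on $[0,1]^{2p}\times\Delta_K$ for the norm $\|x\|_\infty+\|\alpha\|$.
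\end{lemma}

\begin{proof}
At binary $x$, a coordinate with $z_j=0$ contributes zero to \eqref{eq:tR}, and $|M(x)|=|V(x)|\prod_j\tau_j$. This gives (a). Part (b) is the Schur complement formula, with $\varsigma_j\ge0$ because $M-\diag(\bar\tau)\succeq0$. For (c), the minimum in \eqref{eq:tR} has the form $f-k^\top M^{-1}k$. Here $f$ and the entries of $k$ and $M$ are polynomials in $(x,\alpha)$ of bounded degree, with coefficients bounded by a fixed power of $N$. Since $M\succeq C^{-1}I$ and $2B_y+\tR\ge2B_y$, differentiation bounds all the relevant derivatives by a fixed power of $N$. The prior log-odds are additive constants, so $L$ does not depend on $a$.
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:global}}

The key step compares every configuration, at every weight vector, with the single pair $(x^0,\hat\alpha)$.

\begin{lemma}\label{lem:dom}
Under Assumption~C, with $a_1=a\eta/12$,
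\[
w(x,\alpha)\le\hat w\,N^{-a_1\|x-x^0\|_1}\qquad\text{for all }x\in\{0,1\}^{2p},\ \alpha\in\Delta_K.
\]
\end{lemma}

\begin{proof}
Let $U=\{j\notin\Sz:z_j=1\}$ and $H=\{j\in\Sz:z_j=c_j=1\}$, and define
\begin{gather*}
k=|U|,\qquad k'=|\{j\notin\Sz:c_j=0\}|,\qquad d=|\{j\in\Sz:z_j=0\}|,\\
m_-=|\Cz\setminus H|,\qquad m_+=|H\setminus\Cz|,\qquad m=|H\setminus\mathcal J(\alpha)|.
\end{gather*}

\emph{Step 1: prior and determinant.} If $\mathcal J(\alpha)\subseteq\Cz$, then $m_+\le m$. Otherwise (C4) gives $s_c-m_-+m_+=|H|\le(1-\eta)s_c+m$. Since $m_-\le s_c$, in both cases
\begin{equation}\label{eq:plural}
m_+\le m+(1-\eta)m_-.
\end{equation}
Therefore $\|x-x^0\|_1\le k+k'+2d+m_++m_-\le2(k+k'+d+m+m_-)$, and
\begin{equation}\label{eq:prior}
\log\frac{\Pr(x)}{\Pr(x^0)}\le a\ell(2d+m_+-m_--k-k')\le a\ell(2d+m-\eta m_--k-k').
\end{equation}
Adding or removing one rank-one term of $V$ changes $\log|V|$ by at most $\log(1+\|X_j\|^2/\tau_j)\le C\ell$. Hence
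\begin{equation}\label{eq:det}
\big|\log|V(x)|-\log|V(x^0)|\big|\le C\ell(k+d+m+m_-).
\end{equation}

\emph{Step 2: the residual when $k\le3s$.} Let $b$ attain $R(x,\alpha)$. Put
\[
h=b-\hat b,\qquad e=\alpha-\hat\alpha,\qquad u_j=b_j-B_j\alpha,\qquad v_j=h_j-B_je.
\]
For $j\in\Cz$, \eqref{eq:g} gives $u_j=v_j+\hat g_j/t_j$. Let $\mathcal C'=\Cz\cap H$ if $m_-\le(\kappa_B/8M_B)^2s_c$, and $\mathcal C'=\varnothing$ otherwise. In both cases $F=(\Cz\setminus\mathcal C')\cup(H\setminus\Cz)$ has at most $C(m_-+m_+)$ elements. Define
\[
E=\|Xh\|^2+\sum_{j\in\mathcal C'}t_jv_j^2+\sum_{j\in H\setminus\mathcal C'}t_ju_j^2.
\]
We have
\begin{align*}
R(x,\alpha)&\ge\|y-Xb\|^2+\sum_{j\in H}t_ju_j^2+\tau_0\sum_{j\in\Sz\setminus(\Cz\cup H)}b_j^2,\\
\|y-Xb\|^2&=\|\hat r\|^2-2\hat g^\top h_{\Sz}-2\hat r^\top X_Uh_U+\|Xh\|^2,\\
\hat R&=\|\hat r\|^2+\sum_{j\in\Sz}\hat g_j^2/(T_0)_{jj}.
\end{align*}
In $R(x,\alpha)-\hat R$, a coordinate in $\mathcal C'$ thus contributes $t_jv_j^2-2\hat g_jB_je$. A coordinate in $\Sz\setminus(\Cz\cup H)$ contributes $\tau_0h_j^2\ge0$, because $\hat g_j=\tau_0\hat b_j$ there. Consequently
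\begin{equation}\label{eq:expand}
R(x,\alpha)-\hat R\ge E-2\hat r^\top X_Uh_U-\sum_{j\in F}\Big\{\frac{\hat g_j^2}{(T_0)_{jj}}+2\hat g_jh_j\Big\}-2\sum_{j\in\mathcal C'}\hat g_jB_je.
\end{equation}

By (C3), $n\|h_{\Sz}\|^2\le C\|Xh\|^2$, and hence $\|X_Uh_U\|\le C\sqrt E$. Lemma~\ref{lem:oracle}(c) gives $|\hat r^\top X_Uh_U|\le C\sqrt{k\ell E}$, and bounds the absolute value of the sum over $F$ by $C|F|\ell+C\sqrt{|F|\ell E}$.

The last sum in \eqref{eq:expand} vanishes when $\mathcal C'=\varnothing$. Otherwise, $\nabla R_0(\hat\alpha)=-2\bar B^\top\hat g$ and optimality of $\hat\alpha$ give $\sum_{j\in\Cz}\hat g_jB_je\le0$. Hence
\[
\sum_{j\in\mathcal C'}\hat g_jB_je\le-\sum_{j\in\Cz\setminus\mathcal C'}\hat g_jB_je\le Cm_-\sqrt{\vartheta n\ell}\,\|e\|.
\]
By \eqref{eq:curv} and Lemma~\ref{lem:oracle}(a), $\|B_{\Cz}e\|\ge(\kappa_B/2)\sqrt{s_c}\|e\|-Cr_n$. The definition of $\mathcal C'$ gives $\|B_{\Cz\setminus\mathcal C'}e\|\le(\kappa_B/4)\sqrt{s_c}\|e\|$. Therefore
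\[
\sqrt{m_-}\|e\|\le\sqrt{s_c}\|e\|\le C(\|h_{\Sz}\|+\|v_{\mathcal C'}\|+r_n)\le C(\sqrt E+\sqrt\ell)/\sqrt{\vartheta n}.
\]
Substituting these bounds in \eqref{eq:expand} yields
\[
R(x,\alpha)-\hat R\ge E/2-C\ell(k+m_-+m_+).
\]

We next bound $E$ from below. If $j\in\Sz$ and $z_j=0$, then $nh_j^2=n\hat b_j^2\ge C_\beta\ell/4$. If $j\in H\setminus\mathcal J(\alpha)$, then $|u_j-h_j|=|\hat b_j-B_j\alpha|\ge(C_\Delta-C)r_n$. If also $j\in\mathcal C'$, the same bound holds for $|v_j-h_j|$, since $|\hat g_j|/t_j\le Cr_n$. With $C_\star=\min(C_\beta,C_\Delta^2)$ large, it follows that $E\ge C^{-1}C_\star\ell(d+m)$. Using \eqref{eq:plural},
\[
R(x,\alpha)-\hat R\ge C^{-1}C_\star\ell(d+m)-C\ell(k+m_-).
\]
Both terms on the right are $o(n)$, and $2B_y+\hat R\asymp n$. Since $\log(1+\lambda-\lambda')\ge\lambda/2-2\lambda'$ for $\lambda,\lambda'\in[0,1/2]$,
\[
-\nu\log\frac{2B_y+R(x,\alpha)}{2B_y+\hat R}\le-C^{-1}C_\star\ell(d+m)+C\ell(k+m_-).
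\]
Add \eqref{eq:prior} and \eqref{eq:det}, and take first $a$ and then $C_\star$ large. This gives
\[
\log\{w(x,\alpha)/\hat w\}\le-(a\eta/2)\ell(k+k'+d+m+m_-),
\]
which proves the claim for $k\le3s$.

\emph{Step 3: $k>3s$.} Here $R(x,\alpha)\ge\|(I-P_{\Sz\cup U})\varepsilon\|^2$. If $k\le n/4$, Lemmas~\ref{lem:rss} and~\ref{lem:oracle}(b) give
\[
\nu\log\frac{2B_y+\hat R}{2B_y+R(x,\alpha)}\le Ck\ell.
\]
If $k>n/4$, the left side is at most $Cn\log n$, so the same bound holds. The determinant contributes at most $Ck\ell$. The log prior ratio is at most $a\ell(2s-k-k')\le-a\ell(k+k')/3$. Finally $\|x-x^0\|_1\le2(k+k')$, so the claim follows for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\epsilon_1=4N^{1-a_1}$. By Lemma~\ref{lem:dom}, for every $\alpha$,
\begin{equation}\label{eq:sum}
\sum_{x\ne x^0}w(x,\alpha)\le\hat w\{(1+N^{-a_1})^{2p}-1\}\le\epsilon_1\hat w.
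\end{equation}
Let $\mathcal Z=\sum_xw(x,\alpha^*)$. The point mass at $x^0$ is a product distribution, so
\begin{equation}\label{eq:sandwich}
\log\hat w\le\mathcal L(q^*,\alpha^*)=\log\mathcal Z-\mathrm{KL}(q^*\|\Pi_{\alpha^*}),\qquad
\mathcal Z\le w(x^0,\alpha^*)+\epsilon_1\hat w\le(1+\epsilon_1)\hat w.
\end{equation}
Hence $\mathrm{KL}(q^*\|\Pi_{\alpha^*})\le\epsilon_1$, $\Pi_{\alpha^*}(x^0)\ge1-\epsilon_1$ and $w(x^0,\alpha^*)\ge(1-\epsilon_1)\hat w$. Pinsker's inequality gives $q^*(x^0)\ge1-\epsilon_1-\sqrt{\epsilon_1}$. The bound on $w(x^0,\alpha^*)$ gives $R_0(\alpha^*)\le\hat R+C\epsilon_1$. For large $a$ we therefore have $\alpha^*\in\mathcal A$, and Lemma~\ref{lem:oracle}(a) proves \eqref{eq:rate}.
\end{proof}

\subsection*{S3. Proof of Theorem~\ref{thm:alg}}

Put $\epsilon_2=N^{-a_1/2}$ and $\epsilon_3=N^{-a/2}$. For large $a$ these are smaller than any prescribed power of $1/N$, and $2s\epsilon_3\le\epsilon_2$.

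Let $G=X^\top X+\tau_0I$, $\|v\|_G^2=v^\top Gv$, and $\mathcal F(\theta)=\|y-X\theta\|^2+\tau_0\|\theta\|^2$. Let $\theta^\circ$ minimize $\mathcal F$ among vectors supported on $\Sz$, and put $\zeta^\circ=X^\top y-G\theta^\circ$. Then
\begin{equation}\label{eq:F}
\mathcal F(\theta)=\mathcal F(\theta^\circ)-2(\theta-\theta^\circ)^\top\zeta^\circ+\|\theta-\theta^\circ\|_G^2.
\end{equation}
Since $\|\theta^\circ-\bar b\|=\tau_0\|(G_0+\tau_0I)^{-1}\bar b\|\le C\sqrt s/n$, the Gaussian bounds of Section~S1 give
\begin{equation}\label{eq:ridge}
\zeta^\circ_{\Sz}=0,\qquad\|\zeta^\circ\|_\infty\le C\sqrt{n\ell},\qquad\|\theta^\circ-\beta_0\|_\infty\le C\sqrt{\ell/n},\qquad\mathcal F(\theta^\circ)\asymp n.
\end{equation}

\begin{lemma}\label{lem:burn}
Under the conditions of Theorem~\ref{thm:alg}, Step~1 of Algorithm~1 ends with $\|\omega-z^0\|_\infty\le\epsilon_3$.
\end{lemma}

\begin{proof}
We may assume $c_1\le1$ and $\delta\le1/(4\kappa)$. Let $k_{\max}=c_1n/(3\ell)$, so that $s=o(k_{\max})$. For $|J|\le3k_{\max}$ we have $\|G_{JJ}/n-\Sigma_{JJ}\|\le2\delta$, and the eigenvalues of $G_{JJ}$ lie in $[n/(2\kappa),2\kappa n]$. Given $\omega$, define
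\begin{gather*}
\mathcal I=\{j:\omega_j\ge1-\epsilon_3\},\qquad U=\{j\notin\Sz:\omega_j>\epsilon_3\},\qquad k=|U|,\\
A=\Sz\cup U,\qquad\mathcal M=\Sz\setminus\mathcal I,\qquad
\Psi=\min\{\|\theta'-\theta^\circ\|_G:\ \theta'\text{ supported on }\mathcal I\}.
\end{gather*}
A superscript $+$ denotes the value after one update. We assume $k\le k_{\max}$, and show that $k^+\le k_{\max}$ and that a combination of $\Psi$ and $\sqrt{k\ell}$ contracts. By (C2) and \eqref{eq:ridge},
\begin{equation}\label{eq:Psi}
\Psi^2\ge C^{-1}n\|\theta^\circ_{\mathcal M}\|^2\ge C^{-1}C_\beta\ell|\mathcal M|.
\end{equation}
Round $\omega$ to one on $\mathcal I$ and to zero outside $A$. By Lemma~\ref{lem:smooth}(c), this changes each $\Lambda^z_j$ by at most one. The quantities below are computed from the rounded vector.

\emph{Step 1: the update as a thresholding rule.} The substitution $\theta_j=\omega_j\mu_j$ in \eqref{eq:tR} gives
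\[
\tR=\min_\theta\Big\{\mathcal F(\theta)+\sum_jd_j\theta_j^2\Big\},\qquad
d_j=\frac{1-\omega_j}{\omega_j}\|X_j\|^2+\tau_0(\omega_j^{-2}-1).
\]
Here $d_j=0$ on $\mathcal I$, and $d_j=\infty$ means $\theta_j=0$. Let $\theta$ be the minimizer, and put $e=\theta-\theta^\circ$, $v=\zeta^\circ-Ge$ and $\rho=2B_y+\tR$. Then $v_j=d_j\theta_j$ whenever $d_j<\infty$.

Let $\theta'$ attain $\Psi$. From $\mathcal F(\theta)\le\tR\le\mathcal F(\theta')$, \eqref{eq:F} and \eqref{eq:ridge}, we get $\|e\|_G^2-\Psi^2\le C\sqrt{k\ell}(\|e\|_G+\Psi)$ and $\rho\le C(n+\Psi^2)$. Lemma~\ref{lem:rss} gives $\rho\ge\|(I-P_A)\varepsilon\|^2\ge C^{-1}n$. The triangle inequality gives $\|e\|_G\le\mathcal F(\theta)^{1/2}+\mathcal F(\theta^\circ)^{1/2}$. In summary,
\begin{equation}\label{eq:e}
\|e\|_G\le\Psi+C\sqrt{k\ell},\qquad\|e\|_G^2\le C\rho,\qquad C^{-1}n\le\rho\le C(n+\Psi^2).
\end{equation}

Remove the penalty $d_j$, fix the $j$th coordinate at a value $\upsilon$, and minimize over the other coordinates. The result is $\tR|_{\omega_j=1}+\chi_j(\upsilon-u_j)^2$ for some $u_j$, where the Schur complement $\chi_j$ lies in $[n/(2\kappa),2\kappa n]$. Evaluating at $\upsilon=0$ and differentiating at $\upsilon=\theta_j$ give
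\[
\tR|_{\omega_j=0}-\tR|_{\omega_j=1}=\chi_ju_j^2,\qquad u_j=\theta_j+v_j/\chi_j.
\]
Because $\theta_jv_j\ge0$, we have $|u_j|=|\theta_j|+|v_j|/\chi_j$.

Since $\tR|_{\omega_j=1}\le\tR\le\tR|_{\omega_j=0}$, the residual ratio in $\Lambda^z_j$ is at least $1+\chi_ju_j^2/\rho$, and its reciprocal is at least $1-\chi_ju_j^2/\rho$. By Lemma~\ref{lem:smooth}(b), the determinant term lies in $[-C\ell,0]$. Put $\lambda^2=a\ell\rho/n^2$ and $C_1=4\sqrt\kappa$. As $a\ell/n\to0$, for large $a$ we obtain
\begin{equation}\label{eq:thresh}
|u_j|\ge C_1\lambda\ \Longrightarrow\ \omega_j^+\ge1-\epsilon_3,\qquad
|u_j|\le\lambda/C_1\ \Longrightarrow\ \omega_j^+\le\epsilon_3.
\end{equation}

\emph{Step 2: false inclusions.} For $j\in U^+$ we have $|e_j+\{\zeta_j^\circ-(Ge)_j\}/\chi_j|>\lambda/C_1$. For large $a$, \eqref{eq:ridge} and \eqref{eq:e} give $|\zeta_j^\circ|/\chi_j\le\lambda/(2C_1)$. Summing squares over $J\subseteq U^+$ with $|J|\le k_{\max}$ gives $|J|\lambda^2\le C\|e\|_G^2/n$. By \eqref{eq:e},
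\[
|J|\ell\le(C/a)\min(n,\|e\|_G^2).
\]
Take $|J|=\min(k^+,\lfloor k_{\max}\rfloor)$. For large $a$ the display forces $|J|\le k_{\max}/2$, so $J=U^+$. Therefore
\begin{equation}\label{eq:k}
k^+\le k_{\max},\qquad\sqrt{k^+\ell}\le Ca^{-1/2}(\Psi+\sqrt{k\ell}).
\end{equation}

\emph{Step 3: coordinates below the threshold carry little mass.} In Steps~3 and~4, vectors and matrices are restricted to $A$. Let $\mathcal R=\{j\in A:|u_j|<C_1\lambda\}$. We claim that
\begin{equation}\label{eq:small}
\sqrt n\|u_{\mathcal R}\|\le C\delta\Psi+C\sqrt{k\ell}.
\end{equation}
Let $\varphi=1/(2\kappa n)$ and $\Xi=\diag\{(1+\varphi d_j)^{-1}\}$. Then $\theta=\Xi(\theta+\varphi v)$, and so
\[
e=\Phi e-(I-\Xi)\theta^\circ+e',\qquad\Phi=\Xi(I-\varphi n\Sigma),\qquad\|e'\|\le C\delta\|e\|+C\sqrt{k\ell/n}.
\]
The vector $(I-\Xi)\theta^\circ$ has $\ell_1$ norm at most $\|\theta^\circ_{\mathcal M}\|_1$. The matrix $\Phi$ has spectral norm at most $1-1/(2\kappa^2)$ and $\ell_1$ operator norm at most $2$. Choose a fixed integer $i_0$ with $\{1-1/(2\kappa^2)\}^{i_0}\le\delta$. Iterating the identity $i_0$ times gives
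\[
e=-\sum_{i<i_0}\Phi^i(I-\Xi)\theta^\circ+\Big(\Phi^{i_0}e+\sum_{i<i_0}\Phi^ie'\Big).
\]
The first part has $\ell_1$ norm at most $2^{i_0}\|\theta^\circ_{\mathcal M}\|_1$. The second has Euclidean norm at most $C\delta\|e\|+C\sqrt{k\ell/n}$.

Next, $u-\theta^\circ$ differs from $\{I-\diag(n/\chi_j)\Sigma\}e$ by a vector that obeys the same Euclidean bound. The matrix in braces has spectral norm and $\ell_1$ operator norm at most $C$. Using \eqref{eq:e}, we can therefore write $u-\theta^\circ=f+f'$ with
\[
\|f\|_1\le C2^{i_0}\|\theta^\circ_{\mathcal M}\|_1,\qquad\sqrt n\|f'\|\le C\delta\Psi+C\sqrt{k\ell}.
\]
By \eqref{eq:Psi} and \eqref{eq:e},
\[
n|\mathcal M|\lambda^2\le Ca\ell|\mathcal M|+Ca(s\ell/n)\Psi^2\le\{Ca/C_\beta+o(1)\}\Psi^2.
\]
Thus $n\lambda\|f\|_1\le C2^{i_0}\Psi\sqrt{n|\mathcal M|\lambda^2}\le\delta^2\Psi^2$ once $C_\beta$ is large. It follows that
\begin{equation}\label{eq:capped}
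n\sum_{j\in A}\min\{(u_j-\theta_j^\circ)^2,C_1^2\lambda^2\}\le2C_1n\lambda\|f\|_1+2n\|f'\|^2\le C\delta^2\Psi^2+Ck\ell.
\end{equation}
For $j\in\mathcal R$, $u_j^2$ is at most the $j$th minimum in this sum, unless $j\in\Sz$ and $|\theta_j^\circ|<2C_1\lambda$. If such an exception occurs, (C2) and \eqref{eq:e} give $C_\beta\le Ca(1+\Psi^2/n)$, so $\Psi^2\ge n$ for large $C_\beta$. All the exceptions together then contribute at most $nsC_1^2\lambda^2\le Ca(s\ell/n)\Psi^2=o(\Psi^2)$ to $n\|u_{\mathcal R}\|^2$. Together with \eqref{eq:capped}, this proves \eqref{eq:small}.

\emph{Step 4: contraction.} Let $\theta''=\theta+\varphi v$. Then $\theta''-\theta^\circ=(I-\varphi G)e+\varphi\zeta^\circ$, and so
\[
\|\theta''-\theta^\circ\|_G\le\{1-1/(4\kappa^2)\}\|e\|_G+C\sqrt{k\ell}.
\]
Also $|\theta''_j|\le|u_j|$, because $\varphi\le1/\chi_j$. By \eqref{eq:thresh}, setting the entries of $\theta''$ in $\mathcal R$ to zero gives a vector supported on $\mathcal I^+$. For small $\delta$, \eqref{eq:e} and \eqref{eq:small} now yield, for a constant $C_2\ge1$,
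\[
\Psi^+\le\{1-1/(8\kappa^2)\}\Psi+C_2\sqrt{k\ell}.
\]
Put $Y=\Psi+2C_2\sqrt{k\ell}$. Combining the last display with \eqref{eq:k} gives $Y^+\le\{1-1/(16\kappa^2)\}Y$ for large $a$.

At $\omega=0$ we have $k=0$ and $Y\le C\sqrt{ns}\le n$. After $t_0$ updates, $Y<1$. This forces $k=0$ and, by \eqref{eq:Psi}, $\mathcal M=\varnothing$.
\end{proof}

\begin{lemma}\label{lem:init}
Let Assumption~C hold and let $\|\omega-z^0\|_\infty\le\epsilon_3$. Then $\|\gamma(\tilde\alpha)-c^0\|_\infty\le2s\epsilon_3$ for the grid maximizer $\tilde\alpha$. Under \eqref{eq:contam}, the same holds for the Huber estimator with $\psi\lesssim r_n$.
\end{lemma}

\begin{proof}
Replacing $\omega$ by $z^0$ changes each $\Lambda^c_j$ by at most one. At $(z^0,0)$, we have $\Lambda^c_j=a\ell$ for $j\notin\Sz$, and $R=\mathcal F(\theta^\circ)$. For $j\in\Sz$, switching on $c_j$ changes $R$ by
\[
\min_\upsilon\{\chi_j(\upsilon-\theta_j^\circ)^2-\tau_0\upsilon^2+t_j(\upsilon-B_j\alpha)^2\},
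\]
where $\chi_j\asymp n$ by (C3). This is at most $t_j(\theta_j^\circ-B_j\alpha)^2$. Since $\upsilon^2\le2(\upsilon-\theta_j^\circ)^2+C$, it is at least $C^{-1}\vartheta n(\theta_j^\circ-B_j\alpha)^2-C$. Moreover, $\theta_j^\circ-B_j\alpha$ is within $Cr_n$ of $\beta_{0j}-B_{0j}\alpha$. The terms of $\Lambda^c_j$ other than the prior and residual terms sum to a number in $[0,C\ell]$.

Consequently, for any constant $C'$ fixed before $a$, and for large $a$ and then large $C_\Delta$,
\begin{equation}\label{eq:gam}
\begin{aligned}
\gamma_j(\alpha)&\ge1-\epsilon_3&&\text{if }j\notin\Sz\text{ or }|\beta_{0j}-B_{0j}\alpha|\le C'r_n,\\
\gamma_j(\alpha)&\le\epsilon_3&&\text{if }j\in\Sz\setminus\mathcal J(\alpha).
\end{aligned}
\end{equation}
The grid contains a point within $K/\sqrt n\le r_n$ of $\alpha_0$. Hence $\sum_{j\in\Sz}\gamma_j(\tilde\alpha)\ge s_c(1-\epsilon_3)$. By \eqref{eq:gam}, the integer $|\mathcal J(\tilde\alpha)|$ is at least $s_c-2s\epsilon_3$, and so at least $s_c$. Condition (C4) forces $\mathcal J(\tilde\alpha)=\Cz$. It follows that $\gamma_j(\tilde\alpha)\le\epsilon_3$ on $\Sz\setminus\Cz$ and $\sum_{j\in\Cz}\{1-\gamma_j(\tilde\alpha)\}\le2s\epsilon_3$, as required.

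For the Huber estimator, note that $\tilde\beta(z^0)=\theta^\circ$ and $0\le|u|-\varrho_\psi(u)/\psi\le\psi/2$. By Lemma~\ref{lem:smooth}(c) and \eqref{eq:ridge}, the objective in \eqref{eq:huber} divided by $\psi$ is uniformly within $Csr_n$ of $f(\alpha)=\sum_{j\in\Sz}|\beta_{0j}-B_{0j}\alpha|$. For $h=\alpha-\alpha_0$, \eqref{eq:curv} and \eqref{eq:contam} give
\[
f(\alpha)-f(\alpha_0)\ge\sum_{j\in\Cz}|B_{0j}h|-\sum_{j\in\Sz\setminus\Cz}|B_{0j}h|
\ge\{\kappa_B^2s_c/M_B-M_B(s-s_c)\}\|h\|\ge C^{-1}s\|h\|.
\]
Thus $\|\tilde\alpha-\alpha_0\|\le Cr_n$. Then $\mathcal J(\tilde\alpha)\supseteq\Cz$, equality holds by (C4), and \eqref{eq:gam} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\mathcal N=\{x\in[0,1]^{2p}:\|x-x^0\|_\infty\le\epsilon_2\}$. Lemmas~\ref{lem:burn} and~\ref{lem:init} show that $x^{(0)}\in\mathcal N$.

\emph{Invariance of $\mathcal N$.} Let $x\in\mathcal N$, and let $\alpha(x)$ be any minimizer of $\tR(x,\cdot)$. By Lemma~\ref{lem:smooth},
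\begin{equation}\label{eq:near}
R_0\{\alpha(x)\}\le\hat R+2L\epsilon_2,\qquad w\{x^0,\alpha(x)\}\ge\hat w\exp(-CL\epsilon_2)\ge\hat w/2.
\end{equation}
By Lemma~\ref{lem:dom}, each exact conditional odds at $(x^0,\alpha(x))$ favours the corresponding entry of $x^0$ by a factor of at least $N^{a_1}/2$. By Lemma~\ref{lem:smooth}, the approximate log-odds at $(x',\alpha(x))$ differ from these exact log-odds by at most $L\epsilon_2\le1$, for every $x'\in\mathcal N$. Apply this first with $x'=x$ and then with $x'=(\omega^+,\gamma)$. Each updated coordinate is within $6N^{-a_1}\le\epsilon_2$ of the corresponding entry of $x^0$. Hence $x^{(t)}\in\mathcal N$ for all $t$.

\emph{Parts (i) and (ii).} We have $q^{(t)}(x^0)\ge1-2p\epsilon_2$, which gives (i). By \eqref{eq:near}, every $\alpha^{(t)}$ lies in $\mathcal A$, so Lemma~\ref{lem:oracle}(a) gives the rate. By \eqref{eq:sum} and \eqref{eq:near}, $\Pi_{\alpha^{(t)}}(x^0)\ge1-2\epsilon_1$. Together with Theorem~\ref{thm:global}, this gives both total variation bounds.

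For all binary $x$, $|\log w(x,\alpha)-\log w(x^0,\alpha)|\le CaN\ell\le N^2$. Entropy is nonnegative, so
\[
\mathcal L(q^{(t)},\alpha^{(t)})\ge\log\hat w-CL\epsilon_2-2p\epsilon_2N^2.
\]
By \eqref{eq:sandwich}, $\mathcal L(q^*,\alpha^*)\le\log\hat w+\epsilon_1$. This proves (ii) for large $a$.

\emph{Part (iii).} On the subspace $\{h:\mathbf1^\top h=0\}$, the Hessian $2\bar B^\top Q\bar B$ of $R_0$ is at least $C^{-1}\vartheta ns_c\ge2$. For $x\in\mathcal N$, the Hessian of $\tR(x,\cdot)$ is therefore at least one there, and $\alpha(x)$ is unique. Adding the first-order optimality inequalities at $x,x'\in\mathcal N$ gives $\|\alpha(x)-\alpha(x')\|\le L\|x-x'\|_\infty$.

The derivative of $\expit$ is at most $\epsilon_2$ on each of the two half-lines where $\expit$ is within $\epsilon_2$ of $0$ or of $1$. By the invariance argument, the two log-odds being compared for each coordinate lie on the same half-line. Applying this to the $\omega$ update and then to the $\gamma$ update shows that $x\mapsto x^+$ is a self-map of $\mathcal N$ with Lipschitz constant $2\epsilon_2L^2<1$. Banach's theorem gives a fixed point $x^\infty$ with
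\[
\|x^{(t)}-x^\infty\|_\infty\le2\epsilon_2(2\epsilon_2L^2)^t.
\]
Taking $\alpha^\infty=\alpha(x^\infty)$ proves the first bound for large $a$. Finally, $\|\alpha-\hat\alpha\|^2\le R_0(\alpha)-\hat R$ on $\Delta_K$. Apply this to $\alpha^{(t)}$ using \eqref{eq:near}, and to $\alpha^*$ using $R_0(\alpha^*)\le\hat R+C\epsilon_1$.
\end{proof}

\subsection*{S4. Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(i) We have $sr_n^2\le s(\ell/n)^{3/4}$. This tends to zero by (B1) if $p\ge n$, and because $s=o(\sqrt n)$ if $p<n$. Since $\vartheta\to0$, the errors in (B4) are $o_p(r_n)$, which gives (C5). Taking $H=\Cz$ in \eqref{eq:B4} gives \eqref{eq:curv}.

Suppose $|\mathcal J(\alpha)|>(1-\eta)s_c$. Choose $H$ in \eqref{eq:B4} with at most $\eta s_c$ elements outside $\mathcal J(\alpha)$. Then $\kappa_B^2\|\alpha-\alpha_0\|^2\le C_\Delta^2r_n^2+C\eta$. For small $\eta$ and large $n$, $M_B\|\alpha-\alpha_0\|+C_\Delta r_n$ is less than the gap, so $\mathcal J(\alpha)\subseteq\Cz$.

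(ii) Let $2\eta=\kappa_B^2/M_B^2-\bar\pi/(1-\bar\pi)>0$, and let the gap be at least $(1+\eta^{-1/2})C_\Delta r_n$. If $\mathcal J(\alpha)\not\subseteq\Cz$, then $h=\alpha-\alpha_0$ satisfies $C_\Delta^2r_n^2\le\eta M_B^2\|h\|^2$. Now \eqref{eq:curv} gives $\kappa_B^2s_c\le M_B^2\{|\Cz\setminus\mathcal J(\alpha)|+\eta s_c\}$. Since $s-s_c\le s_c\bar\pi/(1-\bar\pi)$, we obtain $|\mathcal J(\alpha)|\le s-|\Cz\setminus\mathcal J(\alpha)|\le(1-\eta)s_c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's and Fano's inequalities \citep[Chapter~2]{tsybakov2009}.

(i) Let $B=B_0$ have rows $(1,3)$ on $\Cz$ and zero rows elsewhere. For $\alpha_0=(1-v,v)^\top$, put $\beta_{0j}=1+2v$ on $\Cz$ and $\beta_{0j}=1$ on $\Sz\setminus\Cz$. Conditions (C2), (C4) and (C5) hold. The models with $v=1/2$ and $v=1/2+v'$ have Kullback--Leibler divergence at most $Cns_cv'^2$. Le Cam's inequality, with $v'$ a small multiple of $(ns_c)^{-1/2}$, gives the first term.

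For the second term, keep the same $B$ and put $v'=\bar\xi/(2\sqrt{s_c})$. The model with $B_{0j}=(1-2v',3-2v')$ on $\Cz$ and $v=1/2+v'$ has $\|\xi'\|=\bar\xi$. It generates the same data as the model with $v=1/2$, so the two cannot be distinguished. Use whichever of the two constructions gives the larger term.

(ii) Let $B=B_0$ have rows $(1,3)$ on $\Sz$, and let $\alpha_0=(1/2,1/2)^\top$. For $i\in\Sz$, consider the model with $\beta_{0i}=2+\Delta$ and $\beta_{0j}=2$ elsewhere on $\Sz$. Its transferable set is $\Sz\setminus\{i\}$. The pairwise divergences are at most $Cn\Delta^2$. By Fano's inequality, the worst error probability is at least $1-(Cn\Delta^2+\log2)/\log s$. This is at least $1/2$ when $\Delta$ is a small multiple of $(\log s/n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tuning}]
For $j\in\Cz$, let $x^j$ be $x^0$ with $c_j$ set to zero. Since $X_j^\top V(x^0)^{-1}X_j\le t_j$, the matrix determinant lemma gives $|V(x^j)|/|V(x^0)|\le t_j/\tau_0$. Also $R(x^j,\alpha)\le R_0(\alpha)+\tau_0b_j(\alpha)^2$. By \eqref{eq:R0} and $Q\preceq T_0$,
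\[
\sum_{j\in\Cz}t_j\{b_j(\alpha)-B_j\alpha\}^2\le(\bar b-\bar B\alpha)^\top T_0(\bar b-\bar B\alpha)\le C\vartheta ns_c+Cs\le C\vartheta ns_c.
\]
Hence $b_j(\alpha)^2\le C$ for at least half of the $j\in\Cz$. As $R_0(\alpha)\ge C^{-1}n$, these $j$ satisfy $w(x^j,\alpha)\ge C^{-1}(\vartheta n)^{-1/2}w(x^0,\alpha)$. The ratio does not depend on the values of $c$ outside $\Sz$. Summing over $j$ and over those values proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Write $\alpha=(1-v,v)^\top$, $m_1=B_1\alpha=1/\ell+1-2v$ and $m_2=B_2\alpha=2+4v$. Then $\Sz=\Cz=\{1\}$ and $(\beta_{01}-m_1)^2=2\|\alpha-\alpha_0\|^2$. The stated assumptions follow, with $\Sigma=I$. Here $\rho_z=p^{-5/2}$ and $t_j\sim n/\ell$. Standard Gaussian bounds give, with probability tending to one and uniformly in $j$,
\begin{gather*}
\|X_j\|^2\sim n,\qquad\|y\|^2\sim n,\qquad XX^\top-X_jX_j^\top\succeq(p/2)I,\\
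|X_1^\top y|/\|X_1\|^2\le2/\ell,\qquad\max_{j\ge2}(X_j^\top y)^2/\|X_j\|^2\le\{2+o(1)\}\ell.
\end{gather*}

\emph{Initialization.} Let $V_j=I+(XX^\top-X_jX_j^\top)/\tau_0$. At $(\omega,\gamma)=(\mathbf1,0)$, the determinant ratio in $\Lambda_j^z$ is $1+X_j^\top V_j^{-1}X_j/\tau_0=1+O(n/p)$. Both residuals are at most $y^\top V_j^{-1}y=O(n/p)$. The first update therefore gives $\omega_j\sim\rho_z$ uniformly, and so $\|\tilde\beta\|\to0$. Since $m_2-\tilde\beta_2>|m_1-\tilde\beta_1|$, the derivative of the Huber objective in $v$ is
\[
4\omega_2\varrho_\psi'(m_2-\tilde\beta_2)-2\omega_1\varrho_\psi'(m_1-\tilde\beta_1)>0.
\]
Thus the initial value of $v$ is zero.

\emph{A perturbation bound.} For any $(x,\alpha)$, the objective in \eqref{eq:tR} is at most $Cn$ at $\mu=0$. Its minimizer therefore has $\|\mu\|_\infty\le C\sqrt n$. Suppose that $\sum_{i\in J}\omega_i\le p^{-1/4}$ and that $J$ omits at most one index. For such $\mu$, setting $\omega_J=0$ changes $\E_q\|y-XZ\mu\|^2$ by at most $Cn^2p^{-1/4}$. Hence it changes $\tR$ by $o(n^{-2})$, uniformly.

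\emph{Induction.} Suppose $\|\omega\|_1\le p^{-1/4}$, as is true after the first update. Then
\begin{equation}\label{eq:sep}
\tR=\|y\|^2+\sum_{i=1}^2\frac{\gamma_i(1-\gamma_i)t_i\tau_0}{\bar\tau_i}\,m_i^2+o(n^{-2}).
\end{equation}
The main term takes the same value at $\gamma_j=0$ and at $\gamma_j=1$. With Lemma~\ref{lem:smooth}(b), the transfer update therefore gives $\gamma_j=\rho_c+o(1)$ uniformly. Then \eqref{eq:sep} equals $\|y\|^2+\tau_0(1-\rho_c)(m_1^2+m_2^2)+o(1)$. The derivative of $m_1^2+m_2^2$ in $v$ exceeds one on $[0,1]$, so the weight update gives $v=o(1)$.

Now consider the next inclusion update. Its determinant term is nonpositive. Up to $o(n^{-2})$, the decrease $\tR|_{\omega_j=\gamma_j=0}-\tR|_{\omega_j=1}$ is at most
\[
\frac{(X_j^\top y)^2}{\|X_j\|^2}-\frac{\|X_j\|^2\gamma_jt_j}{\|X_j\|^2+\gamma_jt_j}\Big(B_j\alpha-\frac{X_j^\top y}{\|X_j\|^2}\Big)^2,
\]
and $\tR|_{\omega_j=\gamma_j=0}\ge\|y\|^2-o(1)$. For $j=1$ we have $m_1=1+o(1)$, so the display is at most $Cn/\ell^2-C^{-1}n/\ell<0$. For $j\ge2$ it is at most $\{2+o(1)\}\ell$. In either case $\Lambda_j^z\le\logit\rho_z+\{1+o(1)\}\ell$. Therefore $\|\omega^+\|_1\le p^{-1/2+o(1)}\le p^{-1/4}$. None of the error terms depends on the iteration, and the induction is complete.
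\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Chen et~al.(2026)]{chen2026} Chen, P., Yang, Y., Klinger, L., and You, C. (2026). TRACE: Adaptive credibility reweighting for robust Bayesian model selection with source summary statistics. arXiv:2611.12352.
\bibitem[Demko et~al.(1984)]{demko1984} Demko, S., Moss, W.~F., and Smith, P.~W. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43, 491--499.
\bibitem[Donoho et~al.(2012)]{donoho2012} Donoho, D.~L., Tsaig, Y., Drori, I., and Starck, J.-L. (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. \emph{IEEE Transactions on Information Theory}, 58, 1094--1121.
\bibitem[Fischler and Bolles(1981)]{fischler1981} Fischler, M.~A., and Bolles, R.~C. (1981). Random sample consensus. \emph{Communications of the ACM}, 24, 381--395.
\bibitem[Foucart(2011)]{foucart2011} Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. \emph{SIAM Journal on Numerical Analysis}, 49, 2543--2563.
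\bibitem[Guo et~al.(2018)]{guo2018} Guo, Z., Kang, H., Cai, T.~T., and Small, D.~S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{Journal of the Royal Statistical Society B}, 80, 793--815.
\bibitem[He et~al.(2024)]{he2024} He, Z., Sun, Y., Liu, J., and Li, R. (2024). AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565.
\bibitem[Huang et~al.(2026)]{huang2026} Huang, Q., Zhang, H., and Zhang, H. (2026). A structured variational Bayes method for sparse linear regression: Theory and computation. arXiv:2612.04907.
\bibitem[Huang et~al.(2016)]{huang2016} Huang, X., Wang, J., and Liang, F. (2016). A variational algorithm for Bayesian variable selection. arXiv:1602.07640.
\bibitem[Jain et~al.(2014)]{jain2014} Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Advances in Neural Information Processing Systems}, 27.
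\bibitem[Lai et~al.(2024)]{lai2024} Lai, D., Madrid Padilla, O.~H., and Gu, T. (2024). Bayesian transfer learning for enhanced estimation and inference. arXiv:2412.02986.
\bibitem[Li et~al.(2022)]{li2022} Li, S., Cai, T.~T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society B}, 84, 149--173.
\bibitem[Lin et~al.(2024)]{lin2024} Lin, Z., Zhao, J., Wang, F., and Wang, H. (2024). Profiled transfer learning for high dimensional linear model. arXiv:2406.00701.
\bibitem[Narisetty and He(2014)]{narisetty2014} Narisetty, N.~N., and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. \emph{Annals of Statistics}, 42, 789--817.
\bibitem[Ormerod et~al.(2017)]{ormerod2017} Ormerod, J.~T., You, C., and M\"uller, S. (2017). A variational Bayes approach to variable selection. \emph{Electronic Journal of Statistics}, 11, 3549--3594.
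\bibitem[Pati(2026)]{pati2026} Pati, D. (2026). Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929.
\bibitem[Ray and Szab\'o(2022)]{ray2022} Ray, K., and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{Journal of the American Statistical Association}, 117, 1270--1281.
\bibitem[Tian and Feng(2023)]{tian2023} Tian, Y., and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. \emph{Journal of the American Statistical Association}, 118, 2684--2697.
\bibitem[Tipping and Faul(2003)]{tipping2003} Tipping, M.~E., and Faul, A.~C. (2003). Fast marginal likelihood maximisation for sparse Bayesian models. \emph{Proceedings of the Ninth International Workshop on Artificial Intelligence and Statistics}.
\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
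\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yang et~al.(2026)]{yang2026} Yang, Y., Chen, P., Yang, F., and You, C. (2026). Variational Bayes for variable selection with adaptive sharing across populations and responses. arXiv:2610.39677.
\bibitem[Yang et~al.(2016)]{ywj2016} Yang, Y., Wainwright, M.~J., and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Annals of Statistics}, 44, 2497--2532.
\bibitem[You et~al.(2023)]{you2023} You, C., Ormerod, J.~T., Li, X., Pang, C.~H., and Zhou, X.-H. (2023). An approximated collapsed variational Bayes approach to variable selection in linear regression. \emph{Journal of Computational and Graphical Statistics}, 32.
\bibitem[Zhang et~al.(2024)]{zhang2024} Zhang, R., Zhang, Y., Qu, A., Zhu, Z., and Shen, J. (2024). CONCERT: Covariate-elaborated robust partial information transfer with conditional spike-and-slab prior. arXiv:2404.03764.
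\end{thebibliography}

\end{document}
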